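# What Does Retention Reveal? A Direct Policy-Regret Proof for Lazy Exponential Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A selector that changes prompts or adapters during deployment pays both for poor choices and for the state those choices leave behind. Kim et al. (2026) bound the policy regret of lazy exponential weights by $\mathrm{KL}(Q\|\mu)/\eta+\eta[T/8+m(T-1)]$ when each choice influences at most $m$ later rounds. Their proof follows the standard route, combining the Hedge regret bound, a count of refreshes, and a count of the rounds that switches contaminate. We prove the same theorem by conditioning on one event: the configuration is retained throughout the influence window and for one step more. On this event the relevant history is constant, and the configuration is distributed as if the selector had already seen the current loss. For every $m\ge1$, the proof needs only nonnegativity of relative entropy and $1-e^{-x}\le x$. The memoryless case $m=0$ contains Hoeffding's lemma, whose short proof we include. For $m\ge1$, the same argument also lowers the bracket to $mT/2$.

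## 1 Introduction

A language-model agent that works through successive tasks leaves edited files and dialogue behind it. If a selector replaces the agent's prompt or adapter, the new configuration starts from the work of the old one. Policy regret accounts for this by comparing the selector with a configuration used from the first round (Arora et al., 2012). The main theorem of Kim et al. (2026, Theorem 2) bounds this regret for lazy exponential weights (EW). After each round, this selector keeps its configuration with a probability that decreases with that configuration's loss. *How much of online-learning theory does the guarantee require?*

The analyses of this selector that we know treat learning and switching separately. They bound the regret of ordinary EW, show that the lazy version has the same marginals and seldom switches, and then charge each switch for the rounds it affects (Geulen et al., 2010; Anava et al., 2015; Kim et al., 2026).

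The separation can be avoided, because conditioning on retention performs the EW update. A configuration that survives the decision *after* round $t$ has the law that EW assigns to round $t+1$, which already accounts for the loss of round $t$. If it also survived the preceding $m$ decisions, it inherits nothing from other configurations. One event therefore controls both sources of regret.

This paper makes three contributions.

- *A direct proof.* We prove the theorem with its original constants, for all priors, learning rates, and influence horizons. The proof invokes no auxiliary lemma or earlier regret bound; see Section 3 and Appendix A.1.
- *Fewer ingredients.* We count neither refreshes nor contaminated rounds. For $m\ge1$, we also dispense with Hoeffding's lemma and the Hedge bound; see Section 4.
- *A smaller constant.* For $m\ge1$, the same per-round inequality gives tuned regret at most $\sqrt{2mT\,\mathrm{KL}(Q\|\mu)}$; see Corollary 1.

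## 2 Configurations, Comparators, and Mix Loss

**Configurations and Losses.** We use the setting of Kim et al. (2026). Configurations $a=(z,w)$ pair text with parameters and form a standard Borel space $\mathcal A\subseteq\mathcal Z\times\mathcal W$. In round $t\in\{1,\ldots,T\}$, the selector deploys $A_t$ and incurs $\ell_t=F_t(A_1,\ldots,A_t)$. The measurable functions $F_t:\mathcal A^t\to[0,1]$ are fixed before the selector randomizes. If they depend on an independent random tape, we condition on that tape and average at the end. The *diagonal loss* is $d_t(a)=F_t(a,\ldots,a)$.

**Assumption 1 (Bounded influence).** There are integers $m_Z,m_W\ge0$ such that $F_t$ depends only on the text coordinates of rounds $\max\{1,t-m_Z\},\ldots,t$ and the parameter coordinates of rounds $\max\{1,t-m_W\},\ldots,t$.

**Assumption 2 (Diagonal feedback).** The selector observes the function $d_t$ after round $t$.

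Set $m=\max\{m_Z,m_W\}$. As in the original statement, horizons are capped at $T-1$, which changes no window. Thus $m\ge1$ implies $T\ge2$.

**Comparator.** Write $\langle P,g\rangle=\int g\,\mathrm dP$. The policy regret against a distribution $Q$ on $\mathcal A$ is
$$
R_T^{\mathrm{pol}}(Q)=\sum_{t=1}^T\bigl(\mathbb E\ell_t-\langle Q,d_t\rangle\bigr).
$$
For a prior $\mu$, let $C_Q=\mathrm{KL}(Q\|\mu)$ denote the relative entropy.

**Lazy Exponential Weights.** Fix $\eta>0$, set $q_1=\mu$, and draw $A_1\sim\mu$. After round $t$, define the *mix loss* $u_t\in[0,1]$ and the next distribution by
$$
u_t=-\frac1\eta\log\langle q_t,e^{-\eta d_t}\rangle,
\qquad
e^{-\eta d_t(a)}\,q_t(\mathrm da)=e^{-\eta u_t}\,q_{t+1}(\mathrm da).
\tag{1}
$$
Using fresh randomness, the selector *retains* $A_{t+1}=A_t$ with probability $e^{-\eta d_t(A_t)}$. Otherwise it *refreshes* by drawing $A_{t+1}\sim q_{t+1}$. For the analysis we also perform this step after round $T$, which affects no loss.

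## 3 Retention and Policy Regret

**Theorem 1 (Lazy policy regret; Kim et al., 2026, Theorem 2).** *Under Assumptions 1–2, for every $\eta>0$ and every $Q\ll\mu$ with $C_Q<\infty$, lazy EW satisfies*
$$
R_T^{\mathrm{pol}}(Q)\le\frac{C_Q}{\eta}+\eta\left[\frac T8+m(T-1)\right].
\tag{2}
$$
*If $C_Q>0$, the rate $\eta=\sqrt{C_Q/[T/8+m(T-1)]}$ gives*
$$
R_T^{\mathrm{pol}}(Q)\le2\sqrt{C_Q[T/8+m(T-1)]}\le2\sqrt{TC_Q(m+1/8)}.
$$
*If $C_Q=0$, keeping a single draw from $\mu$ has zero regret.*

The proof reads the identity (1) in two ways. Its logarithm shows that the mix losses total at most the comparator's loss plus $C_Q/\eta$. As a statement about probabilities, it describes the law of a retained configuration. Conditioning on retention through the window and one step beyond then gives
$$
\mathbb E\ell_t\le u_t+\eta(1-u_t)(u_{t-k}+\cdots+u_t),
\qquad k=\min\{m,t-1\}.
\tag{3}
$$
For $m\ge1$, the last term is at most $\eta m$, and in the first round it is at most $\eta/4$. Summing proves (2). Appendix A.1 gives the complete proof, including $m=0$.

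A more careful summation of (3) improves the theorem.

**Corollary 1 (Sharper bound under positive influence).** *In the setting of Theorem 1, if $m\ge1$, then*
$$
R_T^{\mathrm{pol}}(Q)\le\frac{C_Q}{\eta}+\frac{\eta mT}{2}.
\tag{4}
$$
*For $C_Q>0$, the rate $\eta=\sqrt{2C_Q/(mT)}$ gives $R_T^{\mathrm{pol}}(Q)\le\sqrt{2mTC_Q}$. For $m=1$, the coefficient $1/2$ in (4) cannot be reduced.*

At $m=0$, inequality (3) yields $T/4$ where the theorem has $T/8$. We recover this factor with Hoeffding's lemma, which is itself a special case of the theorem.

**Proposition 1 (The memoryless case contains Hoeffding's lemma).** *The case $T=1$, $m=0$ of (2) implies $\log\mathbb Ee^{-\eta X}\le-\eta\mathbb EX+\eta^2/8$ for every random variable $X\in[0,1]$ and every $\eta>0$.*

Every proof of the full theorem therefore establishes this lemma or assumes it. In our proof it enters only at $m=0$.

## 4 Comparison with the Existing Analysis

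The simplest earlier proof of (2) that we know is that of Kim et al. (2026), which is a compact assembly of the standard arguments. Table 1 lists the ingredients of both proofs.

| Ingredient | Kim et al. (2026) | Appendix A.1 |
|---|---|---|
| Telescoping comparison with $Q$ | Theorem 1 | Logarithm of (1) |
| Marginal law $A_t\sim q_t$ | Lemma 1 | Read from (1) |
| Hoeffding's lemma and the Hedge bound | Theorem 1, for every $m$ | Only for $m=0$ |
| Expected number of refreshes | Lemma 1 | Not used |
| Pathwise count of contaminated rounds | Lemma 2 | Not used |
| Split into selection and state terms | Proposition 1 | Not used |
| Conditioning on one retention event | Not used | Iteration of (1) |

*Table 1: Ingredients of the two proofs. Numbers in the middle column refer to Kim et al. (2026).*

For $m\ge1$, we never estimate the diagonal selection regret or the state effect. This also explains the smaller constant. Separate estimates allow the selector to refresh at the maximal rate and lose one extra unit in every affected round. But frequent refreshes require large mix losses, and a round with a large mix loss leaves little room for further damage. The factor $1-u_t$ in (3) keeps this information.

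## 5 Related Work

**Limited Switching and Memory.** Lazy EW is the Shrinking Dartboard algorithm of Geulen et al. (2010), who proved that it preserves the EW marginals. Merhav et al. (2002) studied losses with memory using blocks. György and Neu (2014) and Anava et al. (2015) applied Shrinking Dartboard to such problems, the latter on continuous decision sets. Nakamura et al. (2026) likewise bound the regret of a lazy switching controller by Hedge regret plus switching penalties. Charging the movement of EW to its own loss goes back to Blum and Burch (2000).

**Mix Loss and One-Step Lookahead.** The mix loss and its telescoping comparison with $Q$ are standard (de Rooij et al., 2014; van der Hoeven et al., 2018). Comparing a learner with a version that sees the current loss is the be-the-leader method of Kalai and Vempala (2005), developed through stability by Saha et al. (2012) and Abernethy et al. (2019). For perturbed leaders, it bounds regret by the number of switches plus a perturbation term (see Altschuler and Talwar, 2018). This is the closest precedent for our argument. We add the observation that one retention event supplies both the lookahead law and a constant history, which gives (3). We have not seen that inequality elsewhere.

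## 6 Conclusion

The retention step of lazy EW both updates the law of the configuration and keeps its history constant. Using the two effects together proves the policy-regret theorem of Kim et al. (2026) without separate analyses of selection and switching. When past choices have any influence, the argument is elementary and gives a smaller constant.

### AI use statement

An AI model derived the proofs and wrote this paper. The proofs have not been formally verified.

## A Proofs

### A.1 Retention and Policy Regret

**Proof of Theorem 1.**

*Take logarithms in (1).* The function $\log(\mathrm dq_{t+1}/\mathrm dq_t)=\eta(u_t-d_t)$ is bounded. Hence every distribution $P$ with $\mathrm{KL}(P\|q_t)<\infty$ satisfies
$$
\eta\bigl(u_t-\langle P,d_t\rangle\bigr)=\mathrm{KL}(P\|q_t)-\mathrm{KL}(P\|q_{t+1}).
\tag{5}
$$
Take $P=Q$ and sum over $t$, and separately take $P=q_{t+1}$. Since relative entropy is nonnegative,
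$$
\sum_{t=1}^T\bigl(u_t-\langle Q,d_t\rangle\bigr)\le\frac{C_Q}{\eta},
\qquad
\langle q_{t+1},d_t\rangle\le u_t.
\tag{6}
$$

*Condition on retention.* If $A_t\sim q_t$, then (1) says that its law given retention is $q_{t+1}$. A refresh has the same law, so $A_t\sim q_t$ for all $t$.

Fix $t$, put $k=\min\{m,t-1\}$, and let $E$ be the event of retention after each of the rounds $t-k,\ldots,t$. Start from $A_{t-k}\sim q_{t-k}$ and apply (1) once for each of these rounds:
$$
\Pr(E,\,A_t\in\mathrm da)
=e^{-\eta(d_{t-k}(a)+\cdots+d_t(a))}\,q_{t-k}(\mathrm da)
=e^{-\eta(u_{t-k}+\cdots+u_t)}\,q_{t+1}(\mathrm da).
$$
On $E$ the influence window is constant, so $\ell_t=d_t(A_t)$ and $\mathbb E[\ell_t\mid E]=\langle q_{t+1},d_t\rangle\le u_t$. Outside $E$ we have $\ell_t\le1$. Using $1-e^{-x}\le x$, we obtain (3):
$$
\mathbb E\ell_t-u_t\le(1-u_t)\Pr(E^c)\le\eta(1-u_t)(u_{t-k}+\cdots+u_t).
$$

*Sum over rounds.* Let $m\ge1$, so that $T\ge2$. For $t=1$, the right side is $\eta(1-u_1)u_1\le\eta/4\le\eta T/8$. For each of the other $T-1$ rounds, it is at most
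$$
\eta(1-u_t)(m+u_t)\le\eta m(1-u_t)(1+u_t)\le\eta m.
$$
Adding these bounds to the first inequality of (6) gives (2).

*The memoryless case.* For $m=0$ we have $\mathbb E\ell_t=\langle q_t,d_t\rangle$, and we use the textbook proof of Hoeffding's lemma (Hoeffding, 1963; Boucheron et al., 2013). The function $\psi(s)=\log\langle q_t,e^{-sd_t}\rangle$ has $\psi(0)=0$ and $\psi'(0)=-\mathbb E\ell_t$. Its second derivative is the variance of $d_t$ under the law proportional to $e^{-sd_t}q_t$, which is at most $1/4$ because $|d_t-1/2|\le1/2$. Taylor's theorem gives $-\eta u_t=\psi(\eta)\le-\eta\mathbb E\ell_t+\eta^2/8$. Thus $\mathbb E\ell_t-u_t\le\eta/8$, and (6) again gives (2).

The tuned bound follows by substituting the stated rate. If $C_Q=0$, then $Q=\mu$, and one draw from $\mu$ kept throughout has exactly the comparator's expected loss. ∎

### A.2 Sharper Constants and the Memoryless Case

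Neither proof in this subsection is needed for Theorem 1.

**Proof of Corollary 1.** For $x,y\in[0,1]$,
$$
(1-y)(x+y)=\tfrac12\bigl[1+x^2-y^2-(1-x-y)^2\bigr]\le\tfrac12(1+x^2-y^2),
$$
$$
(1-y)x\le\min\{x,1-y\}\le\tfrac12(1+x-y).
$$
Set $u_r=0$ for $r\le0$ and take $y=u_t$. Apply the first inequality with $x=u_{t-1}$ and the second with $x=u_{t-j}$ for $2\le j\le m$. Then (3) gives
$$
\frac{\mathbb E\ell_t-u_t}{\eta}\le\frac m2+\frac12(u_{t-1}^2-u_t^2)+\frac12\sum_{j=2}^m(u_{t-j}-u_t).
$$
Each difference on the right has a nonpositive sum over $t=1,\ldots,T$. Together with (6), this proves (4), and substitution gives the tuned bound.

For sharpness, let $m=1$, let $T$ be even, and let $Q=\mu$ be uniform on $\mathcal A=\{z_0\}\times[0,1]$. Put $F_t\equiv1$ for odd $t$ and $F_t=\mathbf 1\{a_t\ne a_{t-1}\}$ for even $t$. The diagonal losses alternate between the constants $1$ and $0$, so $q_t=\mu$ throughout. After each odd round, the selector refreshes with probability $1-e^{-\eta}$, and a refresh changes the configuration almost surely. Hence $C_Q=0$ and $R_T^{\mathrm{pol}}(Q)=(1-e^{-\eta})T/2$. The ratio of this regret to $\eta T$ tends to $1/2$ as $\eta\to0$. ∎

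**Proof of Proposition 1.** Identify $\mathcal A=\{z_0\}\times[0,1]$ with $[0,1]$. Let $\mu$ be the law of $X$, let $d_1(a)=a$, and choose $Q=q_2$. By (5), $C_Q/\eta=u_1-\langle Q,d_1\rangle$. Inequality (2) therefore reads $\mathbb EX\le u_1+\eta/8$. Since $u_1=-\eta^{-1}\log\mathbb Ee^{-\eta X}$, this is the claim. ∎

## B Limitations

The simplification concerns $m\ge1$. At $m=0$, the theorem is the classical Hedge bound for a selector with the EW marginals, and our treatment of that case is the classical one.

Corollary 1 improves constants and leaves the order of regret unchanged. Its sharpness claim applies only to the untuned bound for this selector at $m=1$. We do not address the sparse-probe and deployment-only theorems of Kim et al. (2026), which use different feedback.
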